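# A Short Proof of the Learnability Dichotomy for Conjunctive Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Valeriote determined, under standard cryptographic assumptions, the finite relational structures over which the solutions of an unknown conjunctive query can be learned efficiently. The dividing line is congruence modularity. The learning algorithm came from earlier work; their contribution was the matching hardness result, obtained by a chain of reductions and a structure theorem on pentagons. This article proves that result, at full strength, by one direct reduction. The only algebraic prerequisites are Day's identities and the correspondence between polymorphisms and definable relations. We also give a short proof, without tame congruence theory, of their second hardness result, and thereby recover their trichotomy.

**Keywords:** conjunctive queries, membership queries, dichotomy theorems, congruence modularity, Taylor operations

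## 1. Introduction

We first describe the problem, then the existing proof, and then what changes in ours.

### 1.1. Overview

Fix a finite relational structure $\mathbf B$. In the problem $\mathcal C_{\rm CQ}(\mathbf B)$, a conjunctive query is hidden, and a learner must predict which assignments satisfy it over $\mathbf B$. The learner sees random labelled examples and may ask about assignments of its own choosing. To show that the task is hard, one hides a propositional formula inside the query.

**Example 1** *Let $\mathbf B$ have universe $\{0,1\}$ and the single relation "$x=1$ or $y=y'$". As a relation between $y$ and $y'$, this is equality when $x=0$ and the full relation when $x=1$. On these two relations, intersection computes AND and composition computes OR. Every monotone formula is therefore computed by a conjunctive query of linear size, evaluated at $(y,y')=(0,1)$.*

Over a general structure, the variables can take values that represent neither true nor false. The learner may use these values in its questions, and a reduction must answer them knowing only the Boolean values of the hidden formula. This is the main difficulty.

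### 1.2. Related Previous Work

Dalmau (1999) settled the two-element case; see ten Cate (2026) for a recent account of the Boolean setting. Idziak et al. (2010) gave a learning algorithm for structures with an edge polymorphism. Barto (2018) showed that such a polymorphism exists whenever the polymorphisms generate a congruence modular variety.

Chen and Valeriote (2019) proved hardness for all remaining structures. Their argument passes from formulas to monotone formulas of logarithmic depth, then to lattice terms, to two-sorted queries over a family of pentagons, to queries over an algebra in the variety, and finally to $\mathbf B$. It rests on a theorem of Bova et al. (2013), which supplies the pentagons and definable relations confining a tuple to one of them. Chen et al. (2016, Section 6) use the same machinery for property testing. We know of no other proof.

For structures with no Taylor polymorphism, Chen and Valeriote proved a stronger hardness result. It uses a second construction of Bova et al., based on tame congruence theory and multitraces.

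### 1.3. Contributions

We carry out both reductions on the set of binary polymorphisms of $\mathbf B$. Three observations shorten the proofs.

1. *Pentagons are unnecessary.* Day's identities directly give a definable family of symmetric relations. Restricting those in use to the points where all are reflexive, and closing transitively, yields equivalence relations. This replaces the structure theorem, the two-sorted problem and the passage through the variety.
2. *Disjunction can be read as union, composition or join.* In a distributive lattice of equivalence relations, the three readings of a monotone formula have the same transitive closure. Composition gives a small query, join shows that examples are labelled correctly, and union answers the learner's questions. This replaces depth reduction, the lattice learning problem and the embedding into Boolean lattices.
3. *Taylor's theorem decodes arbitrary assignments.* It directly provides maps from binary polymorphisms to bits. These replace tame congruence theory and multitraces.

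Several ideas are retained from earlier work, and are proved here in the form needed. The step that shrinks a non-distributive interval (Lemma 13) is from Chen and Valeriote (2019, Theorem 18). Indexing equivalence relations by a ternary relation, translating lattice terms into queries, and the relations $G_k$ of Section 6 follow Bova et al. (2013). The removal of negations follows Dalmau (1999). Working with polymorphisms as elements of a free algebra is standard; see Opršal (2018) for a related use of Day's identities.

The simplification concerns the hardness results. For the algorithmic statements we invoke the same published theorems as Chen and Valeriote (Theorem 6 below). Those theorems play no part in the hardness proofs.

## 2. Preliminaries

We write $[P]$ for the truth value, $0$ or $1$, of a condition $P$. The $k$-fold composition of a binary relation $T$ is $T^{\circ k}$. If $T$ is a reflexive relation on a set of at most $k$ elements, then $T^{\circ k}$ is its transitive closure.

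### 2.1. Concept Learning

A *prediction problem* $\mathcal C$ assigns to each binary string $u$ a set $\kappa_{\mathcal C}(u)$ of binary strings, the *concept* that $u$ represents.

A predictor is given $s$, $n$ and $\epsilon$. The unknowns are a representation $u$ of length at most $s$ and a distribution on strings of length at most $n$. The predictor may draw labelled examples and ask *membership queries* "is $x\in\kappa_{\mathcal C}(u)$?". It then receives a fresh random string and must guess its label with no further queries. The problem is *polynomially predictable with membership queries* if some predictor always errs with probability at most $\epsilon$ and runs in time polynomial in $s$, $n$ and $1/\epsilon$.

In *exact learning with improper equivalence queries*, the learner proposes hypotheses in a representation of its choice, and receives counterexamples until a hypothesis is correct. The representation is *polynomially evaluable* if membership in a hypothesis can be decided in polynomial time.

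### 2.2. Problems

Structures have a finite universe and finitely many relations. A *conjunctive query* is formed from atoms, including equalities, by conjunction and existential quantification. An assignment is encoded as the list of its values, using a fixed-length code. We consider four problems.

- In $\mathcal C_{\rm CQ}(\mathbf B)$, a conjunctive query represents the set of its satisfying assignments over $\mathbf B$.
- In $\mathcal C_{\rm PF}$ and $\mathcal C_{\rm CIRC}$, a formula or, respectively, a circuit over $\wedge,\vee,\neg$ represents the set of inputs it accepts.
- In $\mathcal C_{\exists\rm CIRC}$, some variables of a circuit are existentially quantified, and only the others count as inputs.

**Theorem 1** (Angluin and Kharitonov, 1995, Corollary 3) *If testing quadratic residues, inverting RSA, or factoring Blum integers is intractable, then $\mathcal C_{\rm PF}$ is not polynomially predictable with membership queries.*

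## 3. Reducibility and Hardness

This section recalls the notion of reduction, states the results we quote, and gives a criterion used in both hardness proofs.

### 3.1. Oracular pwm-reducibility

The following notion is due to Chen and Valeriote (2019), extending one of Angluin and Kharitonov (1995). An *oracular pwm-reduction* from $\mathcal C$ to $\mathcal C'$ consists of maps $f,g$ and an algorithm $H$ such that, for all $s,n$ and all $u$ with $|u|\le s$:

1. The string $u'=g(s,n,u)$ has length polynomial in $s$ and $n$.
2. For $|x|\le n$, we have $x\in\kappa_{\mathcal C}(u)$ if and only if $f(s,n,x)\in\kappa_{\mathcal C'}(u')$.
3. Given $(s,n,x')$ and an oracle for $\kappa_{\mathcal C}(u)$, the algorithm $H$ decides whether $x'\in\kappa_{\mathcal C'}(u')$.

Both $f$ and $H$ must run in time polynomial in $s$, $n$ and the length of the given string. We write $\mathcal C\preceq\mathcal C'$ when such a reduction exists.

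**Proposition 2** *If $\mathcal C\preceq\mathcal C'$ and $\mathcal C'$ is polynomially predictable with membership queries, then so is $\mathcal C$.*

**Proof** Run the predictor for $\mathcal C'$ with polynomially enlarged length bounds. Pass every random string through $f$, and answer membership queries using $H$. This is a faithful run on the target $u'$, and the label to be guessed is unchanged. ∎

### 3.2. Algebras and Varieties

A *polymorphism* of $\mathbf B$ is an operation on its universe $B$ that, applied coordinatewise, preserves each relation of $\mathbf B$. The polymorphisms include the projections and are closed under composition. They are the operations of an algebra $\mathbb A(\mathbf B)$, which generates a variety $\mathcal V(\mathbb A(\mathbf B))$. A variety is *congruence modular* if all its members have modular congruence lattices.

An operation $t$ is *idempotent* if $t(u,\dots,u)=u$. It is *Taylor* if, in addition, for each position $i$ it satisfies an identity $t(\dots)=t(\dots)$ whose arguments are the variables $u,v$ and whose sides differ at position $i$.

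The hardness proofs use three classical facts.

**Theorem 3** (Geiger, 1968; Bodnarchuk et al., 1969) *A nonempty relation on $B$ that is preserved by all polymorphisms of $\mathbf B$ is definable over $\mathbf B$ by a conjunctive query.*

**Theorem 4** (Day, 1969) *The variety $\mathcal V(\mathbb A(\mathbf B))$ is congruence modular if and only if there are 4-ary polymorphisms $d_0,\dots,d_r$, beginning with the first projection and ending with the fourth, such that*

$$
\begin{aligned}
d_i(u,v,v,u)&=u &&\text{for all } i,\\
d_i(u,u,w,w)&=d_{i+1}(u,u,w,w) &&\text{for even } i<r,\\
d_i(u,v,v,w)&=d_{i+1}(u,v,v,w) &&\text{for odd } i<r.
\end{aligned}
$$

**Theorem 5** (Taylor, 1977; see Barto and Pinsker, 2020) *If $\mathbf B$ has no Taylor polymorphism, then its idempotent polymorphisms admit a clone homomorphism to the projections on a two-element set. In particular, each idempotent polymorphism can be made to **select** one of its variables, subject to this rule: if $t(u_1,\dots,u_r)$ selects $u_j$, then $t(\pi(u_1),\dots,\pi(u_r))$ selects $\pi(u_j)$, for every map $\pi$ into a finite set of variables.*

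For $k\ge2$, a *$k$-edge operation* is a $(k+1)$-ary operation that returns $u$ whenever its arguments are $v$ at one of the sets of positions $\{1,2\},\{1,3\},\{4\},\dots,\{k+1\}$ and $u$ elsewhere. The algorithmic statements come from the following results.

**Theorem 6**

1. (Barto, 2018, with Berman et al., 2010) *If $\mathcal V(\mathbb A(\mathbf B))$ is congruence modular, then $\mathbf B$ has a $k$-edge polymorphism for some $k$.*
2. (Idziak et al., 2010, Corollary 5.6) *If $\mathbf B$ has a $k$-edge polymorphism, then $\mathcal C_{\rm CQ}(\mathbf B)$ can be learned exactly in polynomial time from improper equivalence queries, with polynomially evaluable hypotheses.*
3. (Bulatov, 2017; Zhuk, 2017) *If $\mathbf B$ has a Taylor polymorphism, then satisfiability of conjunctive queries over $\mathbf B$, expanded by all singleton unary relations, is decidable in polynomial time.*

### 3.3. Queries Over Binary Polymorphisms

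Assume $|B|\ge2$, as neither hardness result applies to a one-element structure. Let $F$ be the set of binary polymorphisms of $\mathbf B$, and let $N=|F|$, a constant. We write $0$ and $1$ for the projections $(u_0,u_1)\mapsto u_0$ and $(u_0,u_1)\mapsto u_1$. Thus $\{0,1\}\subseteq F$.

Polymorphisms act on $F$ by composition. Call a relation on $F$ *invariant* if this action preserves it. An *$F$-query* is a conjunctive query whose variables range over $F$ and whose relations come from a fixed finite list of nonempty invariant relations.

**Lemma 7** *Let $\mathcal C$ be $\mathcal C_{\rm PF}$ or $\mathcal C_{\exists\rm CIRC}$. Suppose that each representation $\theta$ with $m\ge1$ inputs has an $F$-query $\Phi_\theta$, of size polynomial in $m$ and $|\theta|$, whose list of free variables depends only on $m$. Suppose also that:*

*(a) A polynomial-time map $b\mapsto\hat b$, independent of $\theta$, is such that $\theta(b)=1$ exactly when $\hat b$ satisfies $\Phi_\theta$, for all $b\in\{0,1\}^m$.*

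*(b) Given $m$ and an oracle for the Boolean function $\theta$, one can decide in polynomial time whether a given assignment into $F$ satisfies $\Phi_\theta$.*

*Then $\mathcal C\preceq\mathcal C_{\rm CQ}(\mathbf B)$.*

**Proof** Write each element of $F$ as its table of $|B|^2$ values. Theorem 3 then gives definitions over $\mathbf B$ of $F$ and of the listed relations. Substituting these turns an $F$-query into a query over $\mathbf B$ of polynomial size with the same solutions.

Given $s,n,u$, put $m=n+1$ and $\operatorname{pad}(x)=x10^{n-|x|}$. Let $\theta$ accept exactly the strings $\operatorname{pad}(x)$ with $x\in\kappa_{\mathcal C}(u)$ and $|x|\le n$. It is obtained by conjoining $u$ with literals that fix the padding, or is a contradiction if $u$ has more than $n$ inputs. One query to $\kappa_{\mathcal C}(u)$ suffices to evaluate $\theta$.

Let $g$ return the translation of $\Phi_\theta$, and let $f$ return $\hat b$ for $b=\operatorname{pad}(x)$. The algorithm $H$ rejects strings that do not encode an assignment of the free variables into $F$, and otherwise applies (b). ∎

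## 4. Main Theorems

The statements below are Theorems 14 and 15 and Corollary 16 of Chen and Valeriote (2019). We deduce them from the reductions constructed in the next two sections.

**Theorem 8** *Let $\mathbf B$ be a finite relational structure.*

- *If $\mathcal V(\mathbb A(\mathbf B))$ is congruence modular, then $\mathcal C_{\rm CQ}(\mathbf B)$ can be learned exactly in polynomial time from improper equivalence queries, with polynomially evaluable hypotheses.*
- *If it is not, then $\mathcal C_{\rm PF}\preceq\mathcal C_{\rm CQ}(\mathbf B)$. A polynomial predictor with membership queries for $\mathcal C_{\rm CQ}(\mathbf B)$ would then give one for $\mathcal C_{\rm PF}$, and would refute all three intractability assumptions in Theorem 1.*

**Proof** The first item combines parts 1 and 2 of Theorem 6. The reduction is Theorem 11, and its consequences follow from Proposition 2 and Theorem 1. ∎

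**Theorem 9** *If $\mathbf B$ has a Taylor polymorphism, then $\mathcal C_{\rm CQ}(\mathbf B)\preceq\mathcal C_{\rm CIRC}$. If it has none, then $\mathcal C_{\exists\rm CIRC}\preceq\mathcal C_{\rm CQ}(\mathbf B)$.*

**Proof** In the first case, Theorem 6(3) lets us test in polynomial time whether an assignment satisfies a query $\phi$. Hence some circuit of polynomial size accepts exactly the strings $\operatorname{pad}(x)$ such that $|x|\le n$ and $x$ encodes a solution of $\phi$. Let $g$ return this circuit, and let $f$ pad. The algorithm $H$ removes the padding and asks its oracle, rejecting strings that are not correctly padded. The second case is Theorem 14. ∎

Together, these give the trichotomy.

**Corollary 10** *If $\mathcal V(\mathbb A(\mathbf B))$ is congruence modular, then $\mathcal C_{\rm CQ}(\mathbf B)$ is learnable as in Theorem 8. If it is not, but $\mathbf B$ has a Taylor polymorphism, then $\mathcal C_{\rm PF}\preceq\mathcal C_{\rm CQ}(\mathbf B)\preceq\mathcal C_{\rm CIRC}$. In the remaining case, $\mathcal C_{\exists\rm CIRC}\preceq\mathcal C_{\rm CQ}(\mathbf B)$.*

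## 5. Hardness From Non-Congruence Modularity

**Theorem 11** *If $\mathcal V(\mathbb A(\mathbf B))$ is not congruence modular, then $\mathcal C_{\rm PF}\preceq\mathcal C_{\rm CQ}(\mathbf B)$.*

We assume the hypothesis throughout this section. Our queries use a single relation $S\subseteq F^3$. It consists of the triples

$$\bigl(t(0,1,1,0),\ t(0,0,1,1),\ t'(0,0,1,1)\bigr),$$

where $t,t'$ are 4-ary polymorphisms satisfying $t(u,v,v,w)=t'(u,v,v,w)$. Applying a polymorphism to several such pairs $(t,t')$ gives another, so $S$ is invariant. Put $S_x=\{(y,y'):(x,y,y')\in S\}$. Exchanging $t$ and $t'$ shows that each $S_x$ is symmetric.

**Lemma 12** *Both $S_0$ and $S_1$ contain $(0,0)$ and $(1,1)$. The pair $(0,1)$ lies in $S_1$, but not in the transitive closure of $S_0$.*

**Proof** For the first assertion, take $t=t'$ to be each of the four projections. Taking $t,t'$ to be the second and third projections gives $(0,1)\in S_1$.

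Suppose that $(t_1,t_1'),\dots,(t_r,t_r')$ witness the steps of an $S_0$-path from $0$ to $1$. Place the first projection before the sequence $t_1,t_1',\dots,t_r,t_r'$ and the fourth projection after it. The resulting sequence satisfies the identities of Theorem 4: the first because every step is in $S_0$, the second because the steps form a path from $0$ to $1$, and the third by the definition of $S$. This contradicts our assumption. ∎

Let $h:V\to F$ be an assignment on a finite set of variables. Define

$$D_h=\{y\in F:(y,y)\in S_{h(v)}\text{ for all }v\in V\}.$$

For $v\in V$, let $v^h$ be the transitive closure of $S_{h(v)}\cap D_h^2$. This is an equivalence relation on $D_h$. Every lattice term $t$ over $V$, that is, every term in $\wedge$ and $\vee$, thus has a value $t^h$ in the lattice of equivalence relations on $D_h$.

This value is defined, for all $h:V\to F$ at once, by an $F$-query $\rho_t(V,y,y')$. For a variable $v$, take the $N$-fold composition of

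$$S(v,y,y')\wedge\bigwedge_{w\in V}\bigl(S(w,y,y)\wedge S(w,y',y')\bigr).$$

For a meet use conjunction, and for a join use $\alpha\vee\beta=(\alpha\circ\beta)^{\circ N}$. We apply this translation only to terms of constant size, for which $\rho_t$ has $O(|V|)$ atoms.

Fix two variables $z_0,z_1$. From now on, assignments are understood to be defined on these and on the variables of any term being evaluated.

**Lemma 13** *There are lattice terms $p,q$ such that:*

1. *$z_0\wedge z_1\le p\le q\le z_1$ holds in every lattice;*
2. *$p^a\ne q^a$ for some assignment $a$;*
3. *for every assignment $h$, the lattice $I_h$ of all term values $t^h$ with $p^h\subseteq t^h\subseteq q^h$ is distributive.*

**Proof** By Lemma 12, the pair $(z_0\wedge z_1,\ z_1)$ satisfies 1 and 2, with $a(z_0)=0$ and $a(z_1)=1$. Among all pairs satisfying 1 and 2, choose $(p,q)$ to minimize $\max_h|q^h\setminus p^h|$, an integer between $1$ and $N^2$.

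Suppose that, for some $h$, the values of terms $t_1,t_2,t_3$ lie in $I_h$ and violate the distributive law. Replace each $t_i$ by $(t_i\wedge q)\vee p$. This keeps its value under $h$ and ensures $p\le t_i\le q$ in every lattice. Put

$$p'=(t_1\wedge t_2)\vee(t_1\wedge t_3),\qquad q'=t_1\wedge(t_2\vee t_3).$$

Then $p\le p'\le q'\le q$ in every lattice, and $p',q'$ differ under $h$. So $(p',q')$ satisfies 1 and 2.

Now evaluate under an arbitrary assignment. If $q'=q$, then $t_1=q$, and hence $p'=t_2\vee t_3=q'$. Therefore $q'\setminus p'$ is always either empty or a proper subset of $q\setminus p$. This contradicts the choice of $(p,q)$. ∎

**Proof of Theorem 11** Fix $p,q,a$ as in Lemma 13, and let $Z$ be the domain of $a$. These depend only on $\mathbf B$. We verify the hypotheses of Lemma 7.

Given a formula $\theta(x_1,\dots,x_m)$, push negations to the leaves and replace each $\neg x_i$ by a new variable $x_{m+i}$. Call the result $\theta^+$, and define the monotone formula

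$$\mu=\bigwedge_{i\le m}(x_i\vee x_{m+i})\ \wedge\ \Bigl(\theta^+\vee\bigvee_{i\le m}(x_i\wedge x_{m+i})\Bigr).$$

If some pair $(x_i,x_{m+i})$ is $(0,0)$, then $\mu=0$. Failing that, if some pair is $(1,1)$, then $\mu=1$. The remaining inputs have the form $(b,\neg b)$, and $\mu(b,\neg b)=\theta(b)$. So $\mu$ can be evaluated with at most one query to $\theta$.

Let $V$ be the disjoint union of $Z$ and $\{x_1,\dots,x_{2m}\}$, and put $\bar x_i=(x_i\wedge q)\vee p$. For any $h:V\to F$, the relations $E_i=\bar x_i^{\,h}$ belong to $I_h$. Evaluate $\mu$ at $E_1,\dots,E_{2m}$ in three ways, always reading $\wedge$ as intersection, and reading $\vee$ as union, as composition, or as join. Call the results $\mu_\cup$, $\mu_\circ$ and $\mu_\vee$. All relations involved are reflexive on $D_h$, so induction on the formula gives

$$\mu_\cup\subseteq\mu_\circ\subseteq\mu_\vee.$$

Use the distributive law to expand $\mu$ as $\bigvee_T\bigwedge_{i\in T}x_i$. The expansion is valid both for sets and in $I_h$, so

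$$\mu_\cup=\bigcup_T\bigcap_{i\in T}E_i,\qquad \mu_\vee=\bigvee_T\bigcap_{i\in T}E_i.$$

Thus $\mu_\vee$ is the transitive closure of $\mu_\cup$, and consequently

$$(\mu_\cup)^{\circ N}=(\mu_\circ)^{\circ N}=\mu_\vee.$$

We use each of these three descriptions once.

*The query.* Let $\Phi_\theta(V,y,y')$ define $(\mu_\circ)^{\circ N}$. To build it, put $\rho_{\bar x_i}$ at each leaf $x_i$ of $\mu$, conjoin at AND gates, compose at OR gates, and finally compose $N$ copies of the result. No gate duplicates a subquery, so $\Phi_\theta$ has $O(m|\mu|)$ atoms.

*Condition (a).* Given $b\in\{0,1\}^m$, let $c=(b,\neg b)$, and extend $a$ to $h$ by $h(x_i)=a(z_{c_i})$. Let $\hat b$ consist of $h$ together with a fixed pair from $q^a\setminus p^a$ as the value of $(y,y')$.

Since $h$ and $a$ have the same image, $D_h=D_a$. Hence $p^h=p^a$, $q^h=q^a$ and $x_i^h=z_{c_i}^a$. By Lemma 13(1), we have $E_i=q^a$ if $c_i=1$, and $E_i=p^a$ if $c_i=0$. So $\mu_\vee$ is $q^a$ when $\theta(b)=1$ and $p^a$ when $\theta(b)=0$. Thus $\hat b$ satisfies $\Phi_\theta$ exactly when $\theta(b)=1$.

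*Condition (b).* Given any $h$, compute $D_h$ and the $E_i$. A pair $\pi\in D_h^2$ belongs to $\mu_\cup$ exactly when

$$\mu\bigl([\pi\in E_1],\dots,[\pi\in E_{2m}]\bigr)=1.$$

So at most $N^2$ queries to $\theta$ determine $\mu_\cup$. Accept if and only if the value of $(y,y')$ lies in its transitive closure. ∎

This completes the proof of the dichotomy, Theorem 8.

## 6. Hardness From the Absence of Taylor Polymorphisms

**Theorem 14** *If $\mathbf B$ has no Taylor polymorphism, then $\mathcal C_{\exists\rm CIRC}\preceq\mathcal C_{\rm CQ}(\mathbf B)$.*

Fix a selection as in Theorem 5. It extracts a bit from each idempotent member of $F$. We treat the other members by placing them inside idempotent operations.

The *diagonal* of a polymorphism $t$ is the map $u\mapsto t(u,\dots,u)$. A *probe* for a unary polymorphism $e$ is a $\lambda\in F$ such that $\lambda(e(u),w)$ is idempotent and selects $u$. There may be no probes for $e$.

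If $t$ has diagonal $e$ and $\lambda$ is a probe for $e$, then $\lambda(t(u_1,\dots,u_r),w)$ is idempotent. Identifying $u_1,\dots,u_r$ shows that it selects some $u_j$, and we write $\lambda[t]=j$. The arguments of $a\in F$ are numbered $0$ and $1$, so $\lambda[a]$ is a bit.

Call a tuple $\mathbf a\in F^k$ *uniform* if its entries have a common diagonal. Its *readings* are then the Boolean tuples $\lambda[\mathbf a]=(\lambda[a_1],\dots,\lambda[a_k])$, where $\lambda$ ranges over the probes for that diagonal.

**Lemma 15** *Let $t$ be an $r$-ary polymorphism.*

1. *If $\mathbf s^1,\dots,\mathbf s^r\in\{0,1\}^k$, then $t(\mathbf s^1,\dots,\mathbf s^r)$ is uniform, with the diagonal of $t$, and its reading by $\lambda$ is $\mathbf s^{\lambda[t]}$. In particular, a Boolean tuple has exactly one reading, namely itself.*
2. *If $\mathbf a^1,\dots,\mathbf a^r\in F^k$ are uniform, then so is $\mathbf a=t(\mathbf a^1,\dots,\mathbf a^r)$, and each reading of $\mathbf a$ is a reading of some $\mathbf a^j$.*

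**Proof** In part 1, the $i$th entry is $t(u_{s^1_i},\dots,u_{s^r_i})$, so the rule of Theorem 5 gives the reading. For the last assertion, let $t$ be the identity map, for which the first projection is a probe.

For part 2, let $e_l$ be the diagonal of $\mathbf a^l$, and put $t'(u_1,\dots,u_r)=t(e_1(u_1),\dots,e_r(u_r))$. Every entry of $\mathbf a$ has the same diagonal as $t'$. Given a probe $\lambda$ for this diagonal, let $j=\lambda[t']$ and define

$$\lambda'(u,w)=\lambda\bigl(t(e_1(w),\dots,e_{j-1}(w),u,e_{j+1}(w),\dots,e_r(w)),\,w\bigr).$$

Then $\lambda'(e_j(u),w)=\lambda(t'(w,\dots,u,\dots,w),w)$ is idempotent and selects $u$. So $\lambda'$ is a probe for $e_j$.

For a coordinate $i$, consider the idempotent operation

$$\lambda\bigl(t(a^1_i(u_{1,0},u_{1,1}),\dots,a^r_i(u_{r,0},u_{r,1})),\,w\bigr).$$

The substitution $u_{l,c}\mapsto u_l$ shows that it selects $u_{j,b}$ for some bit $b$. The substitution $u_{l,c}\mapsto u_c$ then gives $\lambda[a_i]=b$. Substituting instead $w$ for every $u_{l,c}$ with $l\ne j$ gives $\lambda'[a^j_i]=b$. Hence $\lambda[\mathbf a]=\lambda'[\mathbf a^j]$. ∎

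**Proof of Theorem 14** For a Boolean relation $Q$, let $Q^\sharp$ consist of the uniform tuples all of whose readings lie in $Q$. By Lemma 15, it contains $Q$ and is invariant.

Let $G_k$ be the invariant relation generated by $\{0,1\}^k$. Its members are the tuples $t(\mathbf s^1,\dots,\mathbf s^r)$ of Lemma 15(1). Deleting, repeating or permuting coordinates preserves this form, and a tuple over $F$ has at most $N$ distinct entries. Therefore

$$\mathbf a\in G_k\iff(a_{i_1},\dots,a_{i_N})\in G_N\ \text{ for all }i_1,\dots,i_N\in\{1,\dots,k\}.$$

So $G_k$ is defined by $k^N$ atoms using $G_N$, and membership in it can be tested in polynomial time.

Let $\theta$ be an existentially quantified circuit with inputs $\mathbf x=(x_1,\dots,x_m)$. Introducing a variable for each gate, write it as $\exists\mathbf y\,\psi(\mathbf x,\mathbf y)$, where $\psi$ is a 3-CNF of polynomial size with $k$ variables in all. Obtain $\psi^\sharp$ by replacing each clause relation $Q$ with $Q^\sharp$, and set

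$$\Phi_\theta(\mathbf x)=\exists\mathbf y\,\bigl(G_k(\mathbf x,\mathbf y)\wedge\psi^\sharp(\mathbf x,\mathbf y)\bigr).$$

We claim that $\mathbf a$ satisfies $\Phi_\theta$ if and only if $\mathbf a\in G_m$ and every reading of $\mathbf a$ satisfies $\theta$.

Suppose $\mathbf a$ satisfies $\Phi_\theta$ with witnesses $\mathbf a'$. Then $\mathbf a\in G_m$, the tuple $(\mathbf a,\mathbf a')$ is uniform, and each of its readings satisfies every clause of $\psi$. So each reading of $\mathbf a$ satisfies $\theta$.

Conversely, suppose $\mathbf a=t(\mathbf s^1,\dots,\mathbf s^r)$ with the $\mathbf s^j$ Boolean, and all readings of $\mathbf a$ satisfy $\theta$. Extend each $\mathbf s^j$ to $\tilde{\mathbf s}^j\in\{0,1\}^k$, choosing a solution of $\psi$ whenever possible. The tuple $t(\tilde{\mathbf s}^1,\dots,\tilde{\mathbf s}^r)$ lies in $G_k$ and extends $\mathbf a$. Its reading by $\lambda$ is $\tilde{\mathbf s}^{\lambda[t]}$, which satisfies $\psi$ because $\mathbf s^{\lambda[t]}$ is a reading of $\mathbf a$. Hence this tuple satisfies $\psi^\sharp$, and the claim follows.

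The claim gives condition (a) of Lemma 7 with $\hat b=b$. It also gives (b): test membership in $G_m$, compute the at most $N$ readings by table lookup, and query $\theta$ on each. ∎

## 7. Open Issues

Our reductions answer a membership query using a bounded number of oracle calls: at most $N^2$ in Section 5 and at most $N$ in Section 6. We do not know whether one call always suffices, as the original reductions of Angluin and Kharitonov require. It would also be of interest to find a short route from congruence modularity to a learning algorithm, since that direction still depends on Barto's theorem.
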